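\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}

\title{A Short Proof of Consistency\\ in Multivariate Gaussian Network Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
We consider the theorem of Du and Ghosal on the estimation and selection consistency of \texttt{mconcord}, a group-penalized regression estimator for Gaussian networks with vector-valued nodes. We show by two examples that the theorem is false as printed: the score must be centered, and the irrepresentable condition must be imposed on blocks rather than on entries. We then give a short proof of the theorem with these two corrections. One elementary inequality is applied twice, at the true parameter for estimation and at an explicit non-random shift of it for selection. The proof covers every minimizer, needs weaker growth and signal conditions, and improves the rate by a factor of the largest node dimension.

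\section{Introduction}

The missing edges of a Gaussian graphical model are the zeros of its precision matrix, and penalized regression is a standard way of finding them. Meinshausen \& B\"uhlmann \cite{MB} fitted one lasso per node. Peng et al.\ \cite{space} coupled these regressions in the \texttt{space} method, and Khare et al.\ \cite{concord} reweighted them to obtain the jointly convex \texttt{concord}. When each node carries a vector, edges correspond to non-zero blocks. Kolar et al.\ \cite{Kolar} treated this case by a group-penalized likelihood, and Du \& Ghosal \cite{DG} by a group-penalized form of \texttt{concord} called \texttt{mconcord}. The main result of \cite{DG}, Theorem~3 there, asserts estimation and selection consistency in growing dimension. Its proof, like those of Peng et al.\ \cite{space} and Ali et al.\ \cite{Ali}, is a primal-dual witness argument in the sense of Wainwright \cite{PDW}. One solves the problem restricted to the true graph, bounds the error of that solution, and substitutes it into the remaining optimality conditions, whose terms are then bounded one by one. In \cite{DG} this takes two preliminary theorems and ten lemmas. The most economical general form of the argument known to us is that of Lee et al.\ \cite{LST}. However, it assumes irrepresentability for the sample Hessian and for all active subgradients, whereas here it is available only for the population Hessian in one direction. Bach \cite{Bach} and Vaiter et al.\ \cite{VPF} need only one direction, but keep the model fixed as the sample grows.

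The proof given here uses no restricted problem and no witness. We compare the objective function at an arbitrary minimizer with its value at a non-random point. If that point is the true parameter, the comparison gives the rate of convergence. If it is the true parameter shifted by the first-order bias of the penalty, the same comparison locates the minimizer to within $o_p(\lambda)$, where $\lambda$ is the tuning parameter. This accuracy is enough to read off the zero blocks from the gradient. The only probabilistic tool is a chi-square tail bound.

The statement in the arXiv version of \cite{DG} cannot be proved verbatim, because it fails for vector-valued nodes in two ways. First, the loss omits the regressors that lie in the same node as the response, so the score need not have mean zero, contrary to Lemma~1(iii) of \cite{DG}. Second, the optimality condition for a zero block bounds the Frobenius norm of the gradient block, while \cite{DG} bounds only its entries. We make the two corresponding corrections and show that neither can be dropped. We also show that restoring the omitted regressors centers the score for every precision matrix. For scalar nodes no correction is needed.

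The ingredients of the proof are known. Comparing objective values on a cone is the method of Bickel et al.\ \cite{BRT} and Negahban et al.\ \cite{NRWY}, and we pass from population to sample curvature as van de Geer \& B\"uhlmann \cite{vdGB} do. For the lasso, the shifted point is the noiseless solution of Fuchs \cite{Fuchs}. The block irrepresentable condition, its near necessity, and the convergence of the rescaled gradient appear in fixed dimension in \cite{Bach,VPF}. Meinshausen \& Yu \cite{MY} and Bellec \& Kuchibhotla \cite{BK} also compare a penalized estimator with a surrogate other than the truth, and Takbiri \cite{Tak} uses an $\ell_2$ error bound to control the inactive gradient under a non-convex penalty. Our contribution is to center the comparison at the shifted point, so that it replaces the witness argument in growing dimension.

Section~\ref{sec:method} describes the estimator and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} contains the counterexamples. The proofs are in Section~\ref{sec:proofs} and the two appendices.

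\section{Method description}
\label{sec:method}

\subsection{Model and estimator}

Let $Y\sim \mathrm{N}(0,\Sigma)$ consist of $p$ subvectors, one per node, of dimensions $K_1,\dots,K_p$. Put $K=\max_iK_i$, $N=\sum_iK_i$ and $\Omega=\Sigma^{-1}$. The letters $i,j,m$ index nodes and $a,b$ index coordinates, so that $X_{ij}$ is a block of an $N\times N$ matrix $X$ and $X_{ab}$ is an entry. We observe $n$ independent copies of $Y$, and $S$ denotes the sample average of $YY^T$.

The parameter space $\V$ consists of the symmetric $N\times N$ matrices with zero diagonal blocks. Its inner product is $\langle u,v\rangle=\frac12\tr(uv)=\sum_{a<b}u_{ab}v_{ab}$, with norm $\|\cdot\|_2$. With $e$ ranging over the pairs $(i,j)$, $i<j$, and $\|\cdot\|_F$ the Frobenius norm, define the mutually dual norms
$$\|u\|_{2,1}=\sum_e\|u_e\|_F,\qquad \|u\|_{2,\infty}=\max_e\|u_e\|_F .$$
Let $\sgn u\in\V$ have blocks $u_e/\|u_e\|_F$, with $0/0=0$. For a set $E$ of pairs, $u_E\in\V$ is obtained from $u$ by setting the blocks outside $E$ to zero.

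The true parameter $\bar\omega\in\V$ consists of the off-diagonal blocks of $\Omega$, and the true graph is $\A=\{e:\bar\omega_e\neq0\}$. Given weights $w_a$ and estimators $\hat\sigma^a$ of $\bar\sigma^a=\Omega_{aa}$, put
$$\hat B=\diag(\hat\sigma^a),\quad \hat D=\diag\{w_a/(\hat\sigma^a)^2\},\quad B=\diag(\bar\sigma^a),\quad D=\diag\{w_a/(\bar\sigma^a)^2\}.$$
Up to an additive constant, the objective function in Theorem~3 of \cite{DG} is
\begin{equation}\label{obj}
L_n(\omega)+\lambda\|\omega\|_{2,1},\qquad L_n(\omega)=\tfrac12\tr\{\hat D(\hat B+\omega)S(\hat B+\omega)\},\qquad\omega\in\V,
\end{equation}
where $\lambda>0$. Minimizers exist because $L_n\ge0$ and the penalty is a norm. A minimizer $\hat\omega$ selects the graph $\hat\A=\{e:\hat\omega_e\ne0\}$.

We call $L_n$ the \emph{original loss}. The \emph{adjusted loss} restores the within-node regressors. It is given by the same formula, but with $B=\Omega-\bar\omega$ and with $\hat B$ a symmetric block-diagonal estimator of $B$ whose diagonal entries are the $\hat\sigma^a$. One proof will cover both losses.

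\subsection{Gradient and Hessian}

Let $\Pi X\in\V$ be $X+X^T$ with its diagonal blocks set to zero, so that $\tr(Xu)=\langle\Pi X,u\rangle$ for $u\in\V$. The gradient and the Hessian of the convex quadratic function $L_n$, and their population versions, are
\begin{align*}
G_n(\omega)&=\Pi\{\hat D(\hat B+\omega)S\}, & H_nu&=\Pi(\hat DuS),\\
G(\omega)&=\Pi\{D(B+\omega)\Sigma\}, & Hu&=\Pi(Du\Sigma).
\end{align*}
In \cite{DG}, $G(\bar\omega)$ and $H$ are written $\bar L'$ and $\bar L''$.

\section{Large Sample Properties}
\label{sec:results}

The model and the tuning parameter may depend on $n$. Write
$$q=|\A|,\qquad\beta=\min_{e\in\A}\|\bar\omega_e\|_F,\qquad\tau=K\sqrt{(\log n)/n},$$
and suppose that $q\ge1$.\footnote{For the empty graph, under (C0), (C1) and (C3) below, Lemma~\ref{lem:noise} and \eqref{kkt} show directly that $0$ is a minimizer with probability tending to $1$ whenever $\tau\to0$ and $\tau=o(\lambda)$.} The operator $H$ is positive definite, since $\langle u,Hu\rangle=\|D^{1/2}u\Sigma^{1/2}\|_F^2$. Hence there is a unique $v\in\V$ with
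\begin{equation}\label{v}
v_{\A^c}=0,\qquad (Hv)_\A=\sgn\bar\omega .
\end{equation}
The conditions of \cite{DG} are the following, with constants that do not depend on $n$.
\begin{itemize}
\item[(C0)] The weights are non-random with $0<w_0\le w_a\le w_\infty<\infty$, and $N$ is bounded by a power of $n$.
\item[(C1)] The eigenvalues of $\Sigma$ lie in $[\Lambda_{\min},\Lambda_{\max}]\subset(0,\infty)$.
\item[(C2)] Every entry of $(Hv)_{\A^c}$ has absolute value at most $\delta<1$.
\item[(C3)] $\max_{a,b}|\hat B_{ab}-B_{ab}|=O_p(\sqrt{(\log n)/n})$.
\end{itemize}
Under (C0) and (C1) we have $\Lambda_{\max}^{-1}\le\bar\sigma^a\le\Lambda_{\min}^{-1}$, and therefore
\begin{equation}\label{eig}
c\|u\|_2^2\le\langle u,Hu\rangle\le C\|u\|_2^2,\qquad c=2w_0\Lambda_{\min}^3,\quad C=2w_\infty\Lambda_{\max}^3 .
\end{equation}

Theorem~3 of \cite{DG} assumes (C0)--(C3) together with
\begin{equation}\label{oldrates}
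\sqrt q\,\tau=o(\lambda),\quad K\sqrt q\,\lambda\to0,\quad K^2q=o(\sqrt{n/\log n}),\quad\lambda\sqrt{n/\log n}\to\infty .
\end{equation}
It asserts that some minimizer satisfies $\|\hat\omega-\bar\omega\|_2=O_p(K\sqrt q\,\lambda)$, and that this minimizer has $\hat\A=\A$ with probability tending to $1$ if also $K\sqrt q\,\lambda=o(\beta)$.

Our first correction is to list as a condition the identity claimed in Lemma~1(iii) of \cite{DG}.
\begin{itemize}
\item[(C4)] The score is centered, that is, $G(\bar\omega)=0$.
\end{itemize}
The next result shows when (C3) and (C4) hold, and that (C4) is necessary. It is not used in the proof of the theorem.

\begin{proposition}\label{prop}
Assume (C0) and (C1).
\begin{enumerate}
\item[(i)] Condition (C4) always holds for the adjusted loss. It holds for the original loss if every $\Omega_{ii}$ is diagonal.
\item[(ii)] Suppose that $\Sigma$ and the weights do not depend on $n$, that (C3) holds and that $\lambda\to0$. If (C4) fails, then there is an $\epsilon>0$ such that, with probability tending to $1$, no minimizer of \eqref{obj} lies within distance $\epsilon$ of $\bar\omega$.
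\item[(iii)] If $N\le\alpha n$ for a constant $\alpha<1$, then for either loss there is an estimator $\hat B$ satisfying (C3).
\end{enumerate}
\end{proposition}

Our second correction is to measure the matrix in (C2) by blocks, through
$$\mu=\|(Hv)_{\A^c}\|_{2,\infty}.$$

\begin{theorem}\label{main}
For either loss, assume (C0), (C1), (C3), (C4) and
\begin{equation}\label{rates}
\sqrt q\,\tau=o(\lambda),\qquad\sqrt q\,\lambda=O(1).
\end{equation}
Then, with probability tending to $1$, every minimizer $\hat\omega$ of \eqref{obj} has the following properties.
\begin{enumerate}
\item[(i)] (estimation) $\|\hat\omega-\bar\omega\|_2\le6\sqrt q\,\lambda/c$.
\item[(ii)] (selection) If $\sqrt q\,\lambda=o(\beta)$ and $\limsup\mu<1$, then $\hat\A=\A$.
\item[(iii)] (converse) If $\sqrt q\,\lambda=o(\beta)$ and $\liminf\mu>1$, then $\hat\A\supsetneq\A$.
\end{enumerate}
\end{theorem}

The growth conditions \eqref{rates} are implied by \eqref{oldrates}. The factor $K$ has disappeared from both the rate and the signal condition, and part (i) needs no irrepresentable condition. Part (iii) shows that the condition on $\mu$ in part (ii) cannot be weakened, except possibly at the boundary value $1$. When $K=1$, (C4) is automatic and (C2) says that $\mu\le\delta$, so the statement of \cite{DG} follows as printed.

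\section{Counterexamples}
\label{sec:examples}

Both examples use the original loss with $w_a=\hat\sigma^a=\bar\sigma^a=1$, a fixed $\Omega$, and $\lambda=n^{-1/4}$. Thus (C0), (C1), (C3), \eqref{oldrates} and $K\sqrt q\,\lambda=o(\beta)$ all hold.

\subsection{Failure of estimation without a centered score}

Take $p=2$, $K_1=2$, $K_2=1$ and $\Omega=(I+J)/2$, where $J$ is the $3\times3$ matrix of ones. Then $\Sigma=2I-J/2$, and (C2) holds because $\A^c$ is empty. Write $Y=(X_1,X_2,X_3)^T$, and let $(s,t)^T$ be the only free block of $\omega$. The population loss is
$$\tfrac12\mathrm{E}\{(X_1+sX_3)^2+(X_2+tX_3)^2+(X_3+sX_1+tX_2)^2\}.$$
Its derivative in $s$ is $3s-t/2-1$, which equals $1/4$ at the true value $s=t=1/2$. By Proposition~\ref{prop}(ii), no sequence of minimizers is consistent. This contradicts Theorem~3(i) of \cite{DG}.

\subsection{Failure of selection under the entrywise condition}

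Let $R$ be the adjacency matrix of the complete bipartite graph with parts of sizes $2$ and $3$, so that $R^3=6R$. Take $p=5$, all $K_i=2$, and
$$\Omega=(I_5-\tfrac25R)\otimes I_2 .$$
This matrix is positive definite because $\frac25\sqrt6<1$. Its diagonal blocks equal $I_2$, so (C4) holds. Put $M=\sgn\bar\omega=-R\otimes I_2/\sqrt2$. The identity $(R+\frac25R^2)(I_5-\frac25R)=R/25$ gives
$$(HM)_{ij}=2(M\Sigma)_{ij}=-50\,(R+\tfrac25R^2)_{ij}\,I_2/\sqrt2,\qquad i\ne j.$$
The number $(R^2)_{ij}$ of common neighbors is $0$ on edges and takes the values $2$ and $3$ on non-edges. Hence $v=M/50$, and the largest block of $(Hv)_{\A^c}$ is $-\frac65I_2/\sqrt2$. So (C2) holds with $\delta=6/(5\sqrt2)<1$, while $\mu=6/5$. By Theorem~\ref{main}(iii), with probability tending to $1$ every minimizer selects a false edge. This contradicts Theorem~3(ii) of \cite{DG}, even though the score is centered.

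\section{Proof of the theorem}
\label{sec:proofs}

By the Karush--Kuhn--Tucker conditions, $\hat\omega$ minimizes \eqref{obj} if and only if
\begin{equation}\label{kkt}
\|G_n(\hat\omega)\|_{2,\infty}\le\lambda,\qquad G_n(\hat\omega)_e=-\lambda\hat\omega_e/\|\hat\omega_e\|_F\quad\text{whenever }\hat\omega_e\neq0 .
\end{equation}
We use two lemmas, proved in Appendix~A. The first bounds the sampling error. The second is the deterministic comparison.

\begin{lemma}\label{lem:noise}
Assume (C0), (C1), (C3) and $\tau\to0$. For every non-random sequence $\theta\in\V$ with $\|\theta-\bar\omega\|_2=O(1)$, we have $\|G_n(\theta)-G(\theta)\|_{2,\infty}=O_p(\tau)$. Moreover, there is a random variable $\rho=O_p(\tau)$ such that
\begin{equation}\label{rho}
\|(H_n-H)u\|_{2,\infty}\le\rho\|u\|_{2,1}\quad\text{for all }u\in\V .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $0<\gamma\le1$, and suppose that \eqref{eig} and \eqref{rho} hold with $18q\rho\le c\gamma^2$. Let $\theta\in\V$ satisfy $\theta_{\A^c}=0$, put $g=G_n(\theta)$, and suppose that
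$$r:=\|g_\A+\lambda\sgn\theta\|_2\le2\sqrt q\,\lambda .$$
Let $\hat\omega$ minimize \eqref{obj}. If either $\|g_{\A^c}\|_{2,\infty}\le(1-\gamma)\lambda$ or $\hat\omega_{\A^c}=0$, then
$$\|\hat\omega-\theta\|_2\le4r/c,\qquad\|G_n(\hat\omega)-g\|_{2,\infty}\le8Cr/c .$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
Inequalities between random quantities are understood to hold with probability tending to $1$, on events that do not depend on the choice of minimizer. By \eqref{rates}, $q\tau=o(\sqrt q\,\lambda)=o(1)$. So Lemma~\ref{lem:noise} applies, and $18q\rho\le c\gamma^2$ for each fixed $\gamma>0$.

For (i), take $\theta=\bar\omega$. By (C4) and Lemma~\ref{lem:noise}, $\|g\|_{2,\infty}\le\lambda/2$, and hence $r\le\frac32\sqrt q\,\lambda$. Lemma~\ref{lem:compare} with $\gamma=1/2$ gives (i).

Now let $\sqrt q\,\lambda=o(\beta)$. Then (i) gives $\hat\A\supset\A$. This time take
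$$\theta=\bar\omega-\lambda v .$$
By \eqref{v} and \eqref{eig}, $c\|v\|_2^2\le\langle v,\sgn\bar\omega\rangle\le\sqrt q\,\|v\|_2$, so $\|\theta-\bar\omega\|_2\le\sqrt q\,\lambda/c=O(1)$. By (C4), $G(\theta)=-\lambda Hv$. Lemma~\ref{lem:noise} therefore gives
$$g=-\lambda Hv+\xi,\qquad\|\xi\|_{2,\infty}=O_p(\tau).$$
For $e\in\A$, the triangle inequality gives $\|(\sgn\theta-\sgn\bar\omega)_e\|_F\le2\|\theta_e-\bar\omega_e\|_F/\|\bar\omega_e\|_F$. Since $(Hv)_\A=\sgn\bar\omega$, it follows that
$$r\le\|\xi_\A\|_2+\lambda\|\sgn\theta-\sgn\bar\omega\|_2\le O_p(\sqrt q\,\tau)+\lambda\,\frac{2\sqrt q\,\lambda}{c\beta}=o_p(\lambda).$$
Thus, under either alternative of Lemma~\ref{lem:compare},
\begin{equation}\label{key}
\|G_n(\hat\omega)+\lambda Hv\|_{2,\infty}\le8Cr/c+\|\xi\|_{2,\infty}=o_p(\lambda).
\end{equation}

If $\limsup\mu<1$, the first alternative holds with $\gamma=(1-\limsup\mu)/2$, because $\|g_{\A^c}\|_{2,\infty}\le\lambda\mu+o_p(\lambda)$. Then \eqref{key} gives $\|G_n(\hat\omega)_{\A^c}\|_{2,\infty}<\lambda$, and \eqref{kkt} forces $\hat\omega_{\A^c}=0$. This proves (ii).

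If $\liminf\mu>1$, a minimizer with $\hat\omega_{\A^c}=0$ would satisfy the second alternative, say with $\gamma=1$. Then \eqref{key} would give $\|G_n(\hat\omega)\|_{2,\infty}>\lambda$, contrary to \eqref{kkt}. This proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
In both cases of (i) we have $B+\bar\omega=\Omega$, so $G(\bar\omega)=\Pi D=0$.

For (ii), write $G_n(\bar\omega)=G_n(\hat\omega)-H_n(\hat\omega-\bar\omega)$. By \eqref{eig}, \eqref{kkt} and Lemma~\ref{lem:noise}, every minimizer satisfies
$$\|G(\bar\omega)\|_{2,\infty}\le O_p(\tau)+\lambda+(C+\rho)\|\hat\omega-\bar\omega\|_{2,1}.$$
The left side is a positive constant, while $\tau$, $\lambda$ and $\rho$ tend to zero in probability. The claim follows, as the dimension is fixed.

For (iii), put $\nu=n-N+1\ge(1-\alpha)n$ and $\tilde\Omega=\nu(nS)^{-1}$. Since $nS$ is a Wishart matrix with $n$ degrees of freedom, $x^T\Omega x/x^T\tilde\Omega x$ is distributed as $\chi^2_\nu/\nu$ for each fixed $x\ne0$ (Muirhead \cite{Muirhead}, Theorem~3.2.12). The tail bound and polarization in the proof of Lemma~\ref{lem:aux} of Appendix~B, applied to pairs of coordinate vectors, then give $\max_{a,b}|\tilde\Omega_{ab}-\Omega_{ab}|=O_p(\sqrt{(\log n)/n})$. Take $\hat B$ to be the diagonal part of $\tilde\Omega$ for the original loss, and its block-diagonal part for the adjusted loss.
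\end{proof}

\appendix
\section*{Appendix A. Proof of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The matrices $B$, $D$, $\Sigma$ and $\theta$ have bounded operator norms; for the last, $\|\theta\|_\op\le2\|\Omega\|_\op+\sqrt2\,\|\theta-\bar\omega\|_2$. The entries of
$$\hat B-B,\qquad\hat D-D,\qquad S-\Sigma,\qquad\theta S-\theta\Sigma$$
are uniformly $O_p(\sqrt{(\log n)/n})$. For the first two this follows from (C3) and the bounds on $w_a$ and $\bar\sigma^a$. For the last two it is Lemma~\ref{lem:aux}, applied to the coordinate vectors and the rows of $\theta$. A block has at most $K^2$ entries, so the blocks of these four differences have Frobenius norms that are uniformly $O_p(\tau)$. In particular, the blocks of $\hat B$, $\hat D$, $S$ and $\theta S$ have operator norms that are uniformly $O_p(1)$. Now
$$[\hat D(\hat B+\theta)S]_{ij}=\hat D_{ii}\hat B_{ii}S_{ij}+\hat D_{ii}(\theta S)_{ij},\qquad[\hat DuS]_{ij}=\sum_m\hat D_{ii}u_{im}S_{mj}.$$
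Replace the random factors by their population versions one at a time, using $\|X_1X_2X_3\|_F\le\|X_1\|_\op\|X_2\|_F\|X_3\|_\op$. In Frobenius norm, the first expression changes by $O_p(\tau)$ and the second by at most $O_p(\tau)\sum_m\|u_{im}\|_F\le O_p(\tau)\|u\|_{2,1}$, uniformly in $i$, $j$ and $u$. Applying $\Pi$ at most doubles these bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Put $u=\hat\omega-\theta$. The loss is quadratic and the penalty is convex on each block, so
\begin{align*}
L_n(\hat\omega)-L_n(\theta)&=\langle g,u\rangle+\tfrac12\langle u,H_nu\rangle,\\
\|\hat\omega\|_{2,1}-\|\theta\|_{2,1}&\ge\langle\sgn\theta,u\rangle+\|u_{\A^c}\|_{2,1}.
\end{align*}
Under either alternative, $|\langle g_{\A^c},u\rangle|\le(1-\gamma)\lambda\|u_{\A^c}\|_{2,1}$. Since \eqref{obj} is no larger at $\hat\omega$ than at $\theta$, we obtain
\begin{equation}\label{basic}
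\tfrac12\langle u,H_nu\rangle+\gamma\lambda\|u_{\A^c}\|_{2,1}\le r\|u\|_2 .
\end{equation}
Both terms on the left are non-negative. The bound on the second gives
$$\|u\|_{2,1}\le\Big(\sqrt q+\frac r{\gamma\lambda}\Big)\|u\|_2\le\frac{3\sqrt q}{\gamma}\|u\|_2 .$$
Hence $\langle u,H_nu\rangle\ge c\|u\|_2^2-\rho\|u\|_{2,1}^2\ge\frac c2\|u\|_2^2$, and \eqref{basic} yields $\|u\|_2\le4r/c$. Finally, since $3\sqrt q\,\rho/\gamma\le c\le C$,
\[
\|G_n(\hat\omega)-g\|_{2,\infty}=\|H_nu\|_{2,\infty}\le C\|u\|_2+\rho\|u\|_{2,1}\le2C\|u\|_2\le8Cr/c.\qedhere
\]
\end{proof}

\section*{Appendix B. An auxiliary result}

\begin{lemma}\label{lem:aux}
Assume (C1). Let $\mathcal P$ be a non-random set of pairs $(x,y)$ of vectors in $\mathbb R^N$ with uniformly bounded Euclidean norms, and let $|\mathcal P|$ be bounded by a power of $n$. Then $\max_{(x,y)\in\mathcal P}|x^T(S-\Sigma)y|=O_p(\sqrt{(\log n)/n})$.
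\end{lemma}

\begin{proof}
For fixed $z\ne0$, the ratio $z^TSz/z^T\Sigma z$ is distributed as $\chi_n^2/n$. We have $\mathrm P(|\chi^2_\nu/\nu-1|\ge t)\le2e^{-\nu t^2/8}$ for $0<t<1$ (Wainwright \cite{Wbook}, Example~2.11). Take $t$ to be a large constant multiple of $\sqrt{(\log n)/n}$, and use a union bound over the vectors $z=x\pm y$. The result follows from the identity $4x^TXy=(x+y)^TX(x+y)-(x-y)^TX(x-y)$ with $X=S-\Sigma$.
\end{proof}

\end{document}
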